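\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\OV}{OV}
\DeclareMathOperator{\OC}{OC}
\DeclareMathOperator{\OR}{OR}
\newcommand{\upy}{\vdash_{1\forall}}
\newcommand{\dqratPlus}{DQRAT\textsuperscript{+}}

\title{A Short Soundness Proof for Unit Propagation\\
with Universal Reduction in DQBF Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wimmer and Hu gave a test for adding a clause $C$ to a dependency quantified
Boolean formula (DQBF) in conjunctive normal form without losing any Skolem
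function. The universal variables on which $C$ depends are made existential,
$\neg C$ is assumed, and unit propagation with universal reduction has to reach
a conflict.

We prove their theorem by one short induction that needs no lemmas: if the
propagation produces a clause $K$, then the original formula implies $C\lor K$.
The empty clause gives the theorem, and unit clauses give their results on
vivification and unit propagation lookahead. We also include a complete proof
for \dqratPlus{}, where a universal pivot must not occur in both polarities in
the tested clause.
\end{abstract}

\section{Introduction}

Dependency quantified Boolean formulas (DQBFs) list, for each existential
variable, the universal variables that its value may depend on. Their
satisfiability problem is NEXPTIME-complete~\cite{PRA01}, and solvers profit
from simplifying a formula before they start~\cite{WSB19}. Many simplifications
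make an assumption and then look at what unit propagation derives from it.
Examples are vivification~\cite{PHS08}, unit propagation lookahead
(UPLA)~\cite{LeBerre01}, and the redundancy tests of the proof systems
QRAT~\cite{HSB14} and DQRAT~\cite{Blinkhorn20}.

Universal reduction strengthens propagation, but under assumptions it can lead
to wrong conclusions. The remedy is \emph{abstraction}, which treats some
universal variables as existential during the test. For quantified Boolean
formulas (QBFs), Lonsing and Biere~\cite{LB11} used it to detect failed literals,
and Lonsing and Egly~\cite{LE18} extended it to clauses in their system
QRAT\textsuperscript{+}. Wimmer and Hu~\cite{WH23} carried it over to DQBF. Their
main result, Theorem~1 of~\cite{WH23}, says that a clause $C$ is implied whenever
propagating $\neg C$ in the abstraction leads to a conflict.

Their proof, the only one for DQBF that we know of, uses five lemmas. Two of
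them, quoted from~\cite{WSB19}, state the soundness of universal reduction and
of unit propagation. One treats clauses without dependencies, and one applies
this case to the abstraction. The remaining one transfers equivalence from
abstractions back to the original formulas by constructing new Skolem functions.
The proof for QBF in~\cite{LE18} has the same structure. UPLA takes a further
lemma and two case analyses.

The proof in this paper uses none of these lemmas. It keeps one Skolem function
of the original formula fixed and adds $C$ to every clause that the propagation
produces. A universal reduction of $K$ in the abstraction then becomes a legal
reduction of $C\lor K$ under the original prefix. Thus we never consider a Skolem
function of the abstraction, and there is nothing to transfer back. The
induction covers all produced clauses, so vivification and UPLA follow in a few
lines each.

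The ingredients have precedents. Carrying the negated assumptions through a
refutation is the usual deduction argument for resolution. Changing one
universal value is the usual way to justify universal reduction; see, e.g.,
\cite[Lemma~1]{CP25}. The closest idea is due to Chew and Clymo~\cite{CC19}, who
showed for QBF that QRAT\textsuperscript{+} can be simulated line by line in
QRAT, and hence that its steps can be justified without abstraction. Lonsing and
Biere~\cite{LB11} had already used Q-resolution to validate failed literals. Our
contribution is the invariant of Theorem~\ref{th:main} for DQBF and the short
proofs that it gives. The step from implied outer resolvents to redundancy is a
theorem of Blinkhorn~\cite{Blinkhorn20}. We reprove it only to keep the treatment
of \dqratPlus{} self-contained; the main theorem does not use it.

\section{Foundations}

A \emph{literal} $\ell$ is a variable or its negation, and $\var(\ell)$ is that
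variable. A \emph{clause} is a set of literals, read as a disjunction. We write
$C\lor K$ for $C\cup K$, $\bot$ for the empty clause, and $\neg C$ for the
conjunction of the unit clauses $\neg\ell$ with $\ell\in C$. A clause is
\emph{tautological} if it contains a literal and its negation.

\begin{definition}[Syntax of DQBF]
A \emph{DQBF} $\Psi=\Pi:\varphi$ consists of a prefix
\[
  \Pi=\forall x_1\ldots\forall x_n\,\exists y_1(D_{y_1})\ldots\exists y_m(D_{y_m}),
  \qquad D_{y_i}\subseteq V^\forall:=\{x_1,\ldots,x_n\},
\]
and a conjunction $\varphi$ of clauses over the variables of $\Pi$. Any clause
over these variables is called \emph{compatible} with $\Psi$.
\end{definition}

Put $\dep(x)=\{x\}$ for universal $x$ and $\dep(y)=D_y$ for existential $y$. For
a clause $K$, let $\dep(K)$ be the union of the sets $\dep(\var(\ell))$ with
$\ell\in K$. Unless we say otherwise, $\dep$ refers to the prefix $\Pi$.

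\begin{definition}[Semantics of DQBF]
Let $s=(s_y)$ contain a function $s_y:\{0,1\}^{D_y}\to\{0,1\}$ for each
existential variable $y$. For $\lambda:V^\forall\to\{0,1\}$, let $\lambda^s$ be
the extension of $\lambda$ that gives $y$ the value
$s_y(\lambda):=s_y(\lambda|_{D_y})$. We call $s$ a \emph{Skolem function} for
$\Psi$ if $\lambda^s$ satisfies $\varphi$ for every $\lambda$. If one exists,
$\Psi$ is \emph{satisfiable}.
\end{definition}

By definition, if $\lambda$ and $\mu$ agree on $\dep(K)$, then $\lambda^s$ and
$\mu^s$ agree on the variables of $K$.

\begin{definition}[Implication, Equivalence]
We write $\Psi\vDash K$ if $\lambda^s$ satisfies the clause $K$ for every Skolem
function $s$ for $\Psi$ and every $\lambda$. Two DQBFs with the same prefix are
\emph{equivalent} ($\equiv$) if their Skolem functions coincide. They are
\emph{equi-satisfiable} if both or neither of them is satisfiable.
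\end{definition}

Hence $\Pi:\varphi\vDash K$ says the same as
$\Pi:\varphi\,\equiv\,\Pi:\varphi\land K$.

\begin{definition}[Unit Propagation with Universal Reduction]
\emph{Universal reduction} removes from a non-tautological clause each universal
literal whose variable lies in the dependency set of no existential variable of
the clause. A round of \emph{unit propagation} processes all existential literals
$\ell$ that form unit clauses: it discards the clauses containing such an $\ell$,
removes the literals $\neg\ell$ from the others, and drops the variables
$\var(\ell)$ from the prefix. It then applies universal reduction to all
non-tautological clauses. Rounds are repeated until nothing changes. We write
$\Psi\upy\bot$ if the empty clause appears (a \emph{conflict}). Otherwise we
write $\Psi\upy U$, where $U$ is the set of all processed literals.
\end{definition}

Dropping existential variables does not alter the other dependency sets. So
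every clause that appears during unit propagation on $\Psi$ can be obtained from
the clauses of $\Psi$ by two rules:
\begin{itemize}
\item[(P)] From $\ell$ and $K\lor\neg\ell$, derive $K$.
\item[(R)] From $K\lor u$, derive $K$, if $u$ is a universal literal and
  $\var(u)\notin\dep(K)$.
\end{itemize}
We write $\Psi\vdash K$ if $K$ can be obtained in this way, with (R) read under
the prefix of $\Psi$. In particular, $\Psi\upy\bot$ gives $\Psi\vdash\bot$, and
$\Psi\upy U$ gives $\Psi\vdash\kappa$ for all $\kappa\in U$. We need nothing else
about unit propagation.

\section{Preprocessing Techniques}

We first prove the main theorem and then apply it to vivification, UPLA, and
redundant clauses.

\subsection{Formula Abstraction}

\begin{definition}[Abstraction, \cite{WH23}]
For $V'\subseteq V^\forall$, the DQBF $\abs(\Psi,V')$ has the same clauses as
$\Psi$. In its prefix, the variables of $V'$ are existential with empty
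dependency sets, and each $D_y$ is replaced by $D_y\setminus V'$.
\end{definition}

So the abstraction has the universal variables $V^\forall\setminus V'$, and in it
a clause $K$ has the dependencies $\dep(K)\setminus V'$.

\begin{theorem}[Main Theorem]\label{th:main}
Let $\Psi=\Pi:\varphi$ be a DQBF, $C$ a compatible clause, and $V'=\dep(C)$. Then,
for every clause $K$,
\[
  \abs(\Pi:\varphi\land\neg C,\,V')\vdash K
  \qquad\text{implies}\qquad
  \Psi\vDash C\lor K .
\]
In particular, if $\abs(\Pi:\varphi\land\neg C,V')\upy\bot$, then
$\Pi:\varphi\,\equiv\,\Pi:\varphi\land C$.
\end{theorem}

\begin{proof}
Fix a Skolem function $s$ for $\Psi$. We show by induction on the derivation of
$K$ that $\lambda^s$ satisfies $C\lor K$ for all $\lambda$.
\begin{itemize}
\item If $K$ is a clause of $\varphi$, then $\lambda^s$ satisfies $K$. If $K$ is
  a clause of $\neg C$, then $C\lor K$ is tautological.
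\item Let $K$ be derived by (P). An assignment that satisfies $C\lor\ell$ and
  $C\lor K\lor\neg\ell$ also satisfies $C\lor K$.
\item Let $K$ be derived from $K\lor u$ by (R), and put $x=\var(u)$. As the rule
  was applied in the abstraction, $x$ is neither in $V'=\dep(C)$ nor in
  $\dep(K)\setminus V'$. Thus $x\notin\dep(C\lor K)$. Given $\lambda$, obtain
  $\mu$ from it by setting $x$ so that $u$ is false. By induction, $\mu^s$
  satisfies $C\lor K\lor u$, hence $C\lor K$. So does $\lambda^s$, because
  $\lambda$ and $\mu$ agree on $\dep(C\lor K)$.
\end{itemize}
The last claim is the case $K=\bot$.
\end{proof}

The last claim is exactly Theorem~1 of~\cite{WH23}. The soundness of unit
propagation without assumptions, which is an input to the proof there, is the
special case $C=\bot$ here.

\begin{example}[From \cite{LE18,WH23}]
The formula $\forall x\,\exists y(x):(x\lor\neg y)\land(\neg x\lor y)$ does not
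imply $C=y$. Without abstraction, the assumption $\neg y$ yields $\neg x$, which
is reduced to $\bot$. With $C$ added, this step would shorten $y\lor\neg x$ to
$y$, although $y$ depends on $x$. Abstraction blocks such steps, and this is its
only role in the proof.
\end{example}

\subsection{Vivification}

Vivification tries to shorten a clause by assuming that a part of it is false.
The next result is Theorem~2 of~\cite{WH23}.\footnote{We correct three misprints
of~\cite{WH23} in accordance with the proofs given there: the assumption is
$\neg C'$ in its Theorem~2 and $\neg E$ in its definition of \dqratPlus{}, and the
last item of its Theorem~3 concerns $v\leftrightarrow\kappa$.}

\begin{theorem}[Vivification]\label{th:vivi}
Let $\Psi=\Pi:\varphi\land C$ be a DQBF, $C'\subsetneq C$, and $V'=\dep(C')$.
\begin{itemize}
\item If $\abs(\Pi:\varphi\land\neg C',V')\upy\bot$, then
  $\Psi\equiv\Pi:\varphi\land C'$.
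\item If $\abs(\Pi:\varphi\land\neg C',V')\upy U$ and
  $\ell\in U\cap(C\setminus C')$, then $\Psi\equiv\Pi:\varphi\land(C'\lor\ell)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $K=\bot$ in the first case and $K=\ell$ in the second. Theorem~\ref{th:main}
gives $\Pi:\varphi\vDash C'\lor K$, and $C'\lor K$ is a subset of $C$. So both
sides are equivalent to $\Pi:\varphi$.
\end{proof}

For the second item it matters that Theorem~\ref{th:main} allows $K\neq\bot$.
The conflict test for $C'\lor\ell$ abstracts the possibly larger set
$\dep(C'\lor\ell)$, and it can fail.

\begin{example}
Take
$\forall x\,\exists a(\emptyset)\,\exists c(\emptyset)\,\exists y(x):
(c\lor a\lor x)\land(\neg a\lor y)$ and $C'=c$. Nothing is abstracted, and
$\neg c$ yields $a$ and then $y$. So $c\lor y$ is implied. The test for $c\lor y$
abstracts $x$, derives $\neg a$ and $x$, and ends without a conflict.
\end{example}

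\subsection{Unit Propagation Lookahead (UPLA)}

UPLA propagates both values of a variable and compares the outcomes. The next
result is Theorem~3 of~\cite{WH23}.

\begin{theorem}[UPLA]
Let $\Psi=\Pi:\varphi$ be a DQBF and $v$ one of its variables. Put
$\Psi^1=\abs(\Pi:\varphi\land v,\dep(v))$ and
$\Psi^0=\abs(\Pi:\varphi\land\neg v,\dep(v))$. Define $U^i$ by $\Psi^i\upy U^i$,
with $U^i=\emptyset$ in case of a conflict.
\begin{itemize}
\item If $\Psi^1\upy\bot$, then $\Psi\equiv\Pi:\varphi\land\neg v$. If
  $\Psi^0\upy\bot$, then $\Psi\equiv\Pi:\varphi\land v$.
\item $\Psi\equiv\Pi:\varphi\land\bigwedge_{\kappa\in U^0\cap U^1}\kappa$.
\item $\Psi\equiv\Pi:\varphi\land
  \bigwedge_{\kappa\in U^1,\ \neg\kappa\in U^0}(v\leftrightarrow\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} to $C=\neg v$ and to $C=v$. This gives the first
item. It also gives $\Psi\vDash\neg v\lor\kappa$ for $\kappa\in U^1$ and
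$\Psi\vDash v\lor\kappa$ for $\kappa\in U^0$. The other items follow because
$(\neg v\lor\kappa)\land(v\lor\kappa)$ is equivalent to $\kappa$, and
$(\neg v\lor\kappa)\land(v\lor\neg\kappa)$ to $v\leftrightarrow\kappa$.
\end{proof}

\subsection{Identifying Redundant Clauses}

\subsubsection{Asymmetric Tautologies}

\begin{definition}[DQAT, \cite{WH23}]
A compatible clause $C$ is a \emph{dependency quantified asymmetric tautology}
(DQAT) of $\Pi:\varphi$ if $\abs(\Pi:\varphi\land\neg C,\dep(C))\upy\bot$.
\end{definition}

By Theorem~\ref{th:main}, adding a DQAT gives an equivalent formula. This is
Theorem~4 of~\cite{WH23}.

\subsubsection{Resolution Asymmetric Tautologies}

Here the test is applied to certain resolvents of $C$, and only satisfiability is
preserved.

\begin{definition}[Outer Variables, Outer Resolvent, \cite{Blinkhorn20,WH23}]
For an existential variable $v$, let
\[
  \ker(v)=D_v,\qquad \OV(v)=\{w\mid\dep(w)\subseteq D_v\}.
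\]
For a universal variable $v$, let $\ker(v)$ be the intersection of all sets $D_y$
that contain $v$ (and $V^\forall$ if there is none), and let
\[
  \OV(v)=\ker(v)\cup\{y\text{ existential}\mid D_y\subseteq\ker(v)\setminus\{v\}\}.
\]
For a clause $D$, put $\OC(D,v)=\{\kappa\in D\mid\var(\kappa)\in\OV(v)\}$. If
$\ell\in C$, $\neg\ell\in D$, and $v=\var(\ell)$, the \emph{outer resolvent} is
\[
  \OR(C,D,\ell)=
  \begin{cases}
    C\cup\bigl(\OC(D,v)\setminus\{\neg\ell\}\bigr)&\text{for existential $v$,}\\
    \bigl(C\setminus\{\ell\}\bigr)\cup\OC(D,v)&\text{for universal $v$.}
  \end{cases}
\]
\end{definition}

In both cases, $\dep(w)\subseteq\ker(v)$ for all $w\in\OV(v)$. The proof of the
next theorem is the customary repair of a model, as in~\cite{HSB14}.

\begin{theorem}[Blinkhorn \cite{Blinkhorn20}]\label{th:ior}
Let $\Pi:\varphi$ be a DQBF, $C$ a compatible clause, and $\ell\in C$. Suppose
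that $\Pi:\varphi\vDash\OR(C,D,\ell)$ for all $D\in\varphi$ with $\neg\ell\in D$.
\begin{itemize}
\item If $\ell$ is existential, then $\Pi:\varphi$ and $\Pi:\varphi\land C$ are
  equi-satisfiable.
\item If $\ell$ is universal and $\neg\ell\notin C$, then $\Pi:\varphi\land C$
  and $\Pi:\varphi\land(C\setminus\{\ell\})$ are equi-satisfiable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v=\var(\ell)$. Put $C^\circ=C$ if $v$ is existential and
$C^\circ=C\setminus\{\ell\}$ otherwise. In each item, a Skolem function for the
second formula is one for the first. Conversely, let $s$ be a Skolem function for
the first. We construct a Skolem function $t$ for $\Pi:\varphi\land C^\circ$.

Call $\lambda$ \emph{critical} if $\mu^s$ falsifies $C^\circ$ for some $\mu$ that
agrees with $\lambda$ on $\ker(v)$. For non-critical $\lambda$, put
$\lambda^t=\lambda^s$; this assignment satisfies $\varphi\land C^\circ$. For
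critical $\lambda$ with witness $\mu$, we distinguish two cases.
\begin{itemize}
\item If $v$ is existential, let $\lambda^t$ be $\lambda^s$ with $\ell$ made true.
  It satisfies $C^\circ$. This rule changes only $s_v$, and it respects the
  prefix since being critical depends only on $\lambda|_{D_v}$.
\item If $v$ is universal, then $\mu^s$ satisfies $C$ but not $C^\circ$, so $\mu$
  satisfies $\ell$. As $v\in\ker(v)$, so does $\lambda$. Let $\bar\lambda$ be
  $\lambda$ with $v$ flipped, and put $t_y(\lambda)=s_y(\bar\lambda)$ for all $y$.
  This respects the prefix: if $v\in D_y$, then $\ker(v)\subseteq D_y$, and
  otherwise $t_y=s_y$. Now $\bar\lambda^s$ satisfies $C$ but not $\ell$, so it
  satisfies $C^\circ$. So does $\lambda^t$, since it differs from $\bar\lambda^s$
  only at $v$, which does not occur in $C^\circ$.
\end{itemize}
In both cases, $\lambda^t$ arises from an assignment satisfying $\varphi$ by making
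$\ell$ true. It remains to check the clauses $D\in\varphi$ with $\neg\ell\in D$.
The assignment $\mu^s$ satisfies $\OR(C,D,\ell)$ and falsifies $C^\circ$, and for
universal $v$ it falsifies $\neg\ell$. Hence it satisfies some
$\kappa\in\OC(D,v)\setminus\{\neg\ell\}$. So does $\lambda^s$, because
$\dep(\var(\kappa))\subseteq\ker(v)$. Either $\kappa=\ell$, or
$\var(\kappa)\in\OV(v)\setminus\{v\}$, and on this set $\lambda^t$ agrees with
$\lambda^s$. Thus $\lambda^t$ satisfies $\kappa$, and therefore $D$.
\end{proof}

The condition $\neg\ell\notin C$ is not spelled out in~\cite{WH23}, but it is
necessary. For the prefix $\forall x$, an empty $\varphi$, $C=x\lor\neg x$, and
$\ell=x$, the hypothesis on outer resolvents is vacuous, and removing $\ell$
destroys satisfiability.

\begin{definition}[\dqratPlus, \cite{WH23}]
A compatible clause $C$ has property \dqratPlus{} on $\ell\in C$ with respect to
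$\Pi:\varphi$ if $E=\OR(C,D,\ell)$ is a DQAT of $\Pi:\varphi$ for every
$D\in\varphi$ with $\neg\ell\in D$.
\end{definition}

We obtain Theorem~6 of~\cite{WH23}.

\begin{theorem}
Let $C$ have property \dqratPlus{} on $\ell$ with respect to $\Pi:\varphi$.
\begin{itemize}
\item If $\ell$ is existential, then $\Pi:\varphi$ and $\Pi:\varphi\land C$ are
  equi-satisfiable.
\item If $\ell$ is universal and $\neg\ell\notin C$, then $\Pi:\varphi\land C$
  and $\Pi:\varphi\land(C\setminus\{\ell\})$ are equi-satisfiable.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, $\Pi:\varphi$ implies each of the outer resolvents, so
Theorem~\ref{th:ior} applies.
\end{proof}

\section{Conclusion}

Abstracting $\dep(C)$ ensures that every universal reduction made under the
assumption $\neg C$ stays legal when $C$ is added to the reduced clause. This
observation proves the main theorem of Wimmer and Hu by one induction, and the
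same induction justifies the unit clauses used by vivification and UPLA.

The argument also shows which intermediate clauses could certify such a step,
namely the clauses $C\lor K$. A natural next task is to emit them from a
preprocessor and to verify them with a DQRAT checker such as that of Chew and
Peitl~\cite{CP26}.

\end{document}
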